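\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\pop}{\mathrm{pop}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Contiguity Can Make Redistricting Ghost Winner-Take-All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Redistricting Ghost, two parties draw a map by taking turns assigning voters to districts. Liang and Amenta showed that, without geography, the minority can win at least $p-1$ districts, where $p$ is its proportional share. We show that requiring contiguous districts can cost it every seat. In our model the voters live in the blocks of a graph, blocks may be split, and the blocks that a district meets must be connected. Fix the number of districts and a large enough block population. On any large connected graph of bounded degree, with high probability, the majority can deny every district to a randomly scattered minority of any fixed share below one half. For random electorates on the grid whose vote share varies continuously, we find the sharp thresholds between this outcome and the $p-1$ guarantee. The shutouts are close elections: when blocks are populous, the minority can always bring $p-1$ districts near a tie.
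\end{abstract}

\section{Introduction}

Republican candidates for statewide office in Massachusetts often receive about a third of the vote. Yet Duchin et al.\ \cite{mass} found that in several of these elections no congressional district made of whole precincts would have had a Republican majority. A party's prospects depend on where its voters live, and on the rules about which voters can share a district.

Protocols for redistricting are usually analyzed with these things left out. The hope is that a protocol which is fair in the abstract will stay roughly fair under mild rules, so long as fair maps remain plentiful. We test this hope on one protocol and on the most familiar rule, contiguity.

\textbf{Redistricting Ghost:}
In the game of Mixon and Villar \cite{mv}, a majority party $A$ and a minority party $B$ alternately assign one voter, of either party, to one of $j$ districts. A move is allowed if the partial map can still be completed to a valid one. This rule lets the game absorb any legal constraint. Liang and Amenta \cite{la} proved that when the only constraint is equal population, $B$ can win at least $p-1$ districts, where $p$ is his proportional share. They asked how the game behaves when geography is modeled by a graph.

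We place the voters in $N$ blocks, which are the vertices of a connected graph. Moves still assign single voters, so a block may be split among districts. A district is contiguous if the blocks it meets form a connected set. We assume that each block holds at least a constant times $j^2$ voters. This form of contiguity is mild: up to rounding, valid maps can give the minority nearly twice its proportional share when blocks are populous (Observation~\ref{obs:maps}).

\textbf{Our results:}
Even this constraint can change the outcome completely. Take a grid of at least $23\times 23$ blocks, each with the same population $M\ge 1000j^2$, and give $B$ $49\%$ of the vote in every block. Then $B$ can win $p-1$ districts. Now let the two blocks next to one corner vote unanimously for $A$. Then $A$ can win all $j$.

This example comes from a dichotomy which holds on every graph (Theorem~\ref{thm:dichotomy}). Suppose that $A$ has at least $2j$ voters in each block, that $B$ has either none or at least $2j$, and that $A$'s statewide lead is large compared with $j^2N$ and with the population of the blocks where $B$ is absent. If the blocks where $B$ is present form a connected dominating set, he can win $p-1$ districts. If they do not, $A$ can win them all.

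Shutouts do not need a contrived electorate. Suppose each block has $M$ voters, who independently support $B$ with a fixed probability $\alpha<1/2$, and let $N$ grow with $j$ fixed. On every graph of bounded degree, with high probability, $A$ can win all the districts when $M$ lies between a large constant and $c_1\ln N$. The $p-1$ guarantee returns when $M\ge c_2\ln N$ (Theorem~\ref{thm:random}).

On the grid we locate the transition exactly, and we let $B$'s support vary continuously across the state, from a minimum $\rho_->0$ to a maximum $\rho_+<1$ (Theorem~\ref{thm:grid}). For $M$ above a large constant, and apart from the borderline cases, $A$ can win every district with high probability if
$$
\rho_-+\rho_+<1 \qquad\text{and}\qquad M<\frac{\ln N}{4\ln\frac{1}{1-\rho_-}},
$$
and otherwise $B$ can win at least $p-1$. So the fate of the minority is decided by the two most lopsided places in the state.

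All of these results hold whichever player moves first. They have a common cause. In the abstract game $B$ holds a contested district by staying a single vote ahead. Under contiguity one move can commit a district to several voters, and a party that can make such moves wins the close races. The races do remain close: on any graph $B$ can bring $p-1$ districts within about $jN$ voters of a majority (Corollary~\ref{cor:close}).

\section{Related Literature}

Mixon and Villar \cite{mv} proved that in the abstract setting a tied electorate leads to a tied game, when the number of districts is even and the districts are large. They also solved by computer two geometric examples, each with ten counties and two districts. Liang and Amenta \cite{la} treated minorities of every size. In the notation of Section~\ref{sec:defs}, their guarantee is the following.

\begin{theorem}[Liang and Amenta]\label{thm:la}
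In the abstract setting, with districts of size $2m+1$, a minority with $n\ge 2q(m+1)$ voters can win $q$ districts.
\end{theorem}

Both papers use a strategy that takes the lead in some districts and restores it whenever it is challenged. Section~\ref{sec:minority} adapts that strategy to graphs. We know of no earlier general theorem on the outcome of the game with contiguous districts.

Other protocols include I-cut-you-freeze \cite{ppy}, a cut-and-choose mechanism \cite{tf}, and bisection \cite{bisection}. Their seat guarantees are also proved mainly without geography. Benad\`e, Procaccia and Tucker-Foltz \cite{bpt} show that fair maps exist in a continuous model with geography. The usual graph model of redistricting \cite{recom} assigns each vertex whole to one district. Ours differs in letting blocks be split, and our theorems do not cover the game on indivisible precincts.

To keep districts connected we use a pairing strategy, a standard device in positional games. The closest version is the pairing dominating set of Duch\^ene, Gledel, Parreau and Renault \cite{dgpr}. The extra difficulty in Redistricting Ghost is that the reply prescribed by a pairing may be illegal. Section~\ref{sec:legal} deals with this.

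\section{Definitions and Notation}\label{sec:defs}

As in \cite{la}, $A$'s voters are \emph{apples} and $B$'s voters are \emph{bricks}, and both players know which are which. There are $j\ge2$ districts of size $d=2m+1$, and $v=jd$ voters, of whom $n<v/2$ are bricks. A party wins a district by having at least $m+1$ voters in it. The proportional share $p$ is the integer nearest to $n/d$.

The voters are divided among the $N$ vertices of a connected graph $G$, which we call \emph{blocks}. We write $\pop(W)$ for the number of voters in a set $W$ of blocks. Throughout the paper \emph{every block has at least $4j^2$ voters}, so that $d\ge4jN$. A block is \emph{weak} for a party if it has fewer than $2j$ of that party's voters.

A map is \emph{valid} if each district has $d$ voters and the blocks it meets induce a connected subgraph of $G$. A position, that is, a partial assignment of voters to districts, is \emph{legal} if it extends to a valid map. Every move must produce a legal position. In a position, $D_i$ is the set of voters assigned to district $i$, and $X_i$ is the set of blocks that $D_i$ meets. Unassigned voters are \emph{free}.

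When we analyze a player's strategy, a \emph{round} is a move by the opponent followed by a move by that player. If the player starts the game, the first round has only one move.

\begin{observation}\label{obs:maps}
If $q(m+1)\le n-jN$, then $B$ wins at least $q$ districts in some valid map.
\end{observation}
\begin{proof}
Give every district one voter from every block. Add $m+1$ more bricks to each of $q$ districts, and fill the remaining places arbitrarily.
\end{proof}

\begin{observation}\label{obs:p}
We have $p-1\le j/2$. If every block has at least $20j^2$ voters, then
$$n\ge 2(p-1)(m+1)+4jN+d/5.$$
\end{observation}
\begin{proof}
The first claim follows from $n/d<j/2$. Since $n>(p-\frac12)d$, we have $n\ge(2p-1)m+p$, and so $n-2(p-1)(m+1)\ge m-j$. Finally $m-j-4jN\ge d/2-6jN\ge d/5$, because $d\ge20jN$.
\end{proof}

\section{Some Legality Properties}\label{sec:legal}

A player has to know that the moves in a strategy are legal, even though the opponent may be walling off blocks or filling districts. In this section we give a way of playing, open to either party, which ensures this.

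A \emph{backbone} is a connected dominating set of $G$, that is, a connected set $R$ of blocks such that every other block has a neighbor in $R$. Any set of blocks containing a backbone is connected. The player fixes a backbone $R$. In each block $x\in R$ the player marks $j$ disjoint pairs of voters $P(x,1),\dots,P(x,j)$. The marked voters belong to the player's own party unless $x$ is weak for that party.

A \emph{plan} for a position is a list of nonempty connected sets of blocks $U_i\supseteq X_i$, for $1\le i\le j$, such that
\begin{enumerate}
\item the \emph{cost} $|D_i|+|U_i\setminus X_i|$ of each district is at most $d$, and
\item each block $x\notin R$ has at least as many free voters as there are districts $i$ with $x\in U_i\setminus X_i$.
\end{enumerate}
Every legal position has a plan, since we can take the blocks met by each district in a valid completion. The starting position has the plan $U_i=R$. Also, a plan for a position is a plan for every earlier position. Indeed, taking a voter of block $x$ out of $D_i$ lowers $|D_i|$ by one, frees one voter of $x$, and adds at most the block $x$ to $U_i\setminus X_i$.

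The pair $P(x,i)$ is \emph{live} if $x\in U_i\setminus X_i$ in some plan. A live pair was therefore live at all earlier times.

\begin{lemma}\label{lem:complete}
If a position has a plan, and every live pair contains a free voter, then the position is legal.
\end{lemma}
\begin{proof}
Choose a plan that maximizes $\sum_i|U_i|$. If $R\not\subseteq U_i$, then some block of $R\setminus U_i$ is adjacent to $U_i$, because $R$ is connected and dominating. Adding this block raises the cost by one and does not affect Condition 2. So every district either has cost exactly $d$ or has $R\subseteq U_i$.

Give district $i$ one free voter from each block $x\in U_i\setminus X_i$. If $x\in R$ we take this voter from the live pair $P(x,i)$. If $x\notin R$, Condition 2 lets us take distinct voters for distinct districts. Each district is now contiguous, and its size is its cost. The districts that are not yet full meet every block of $R$, so we may fill them with the remaining voters in any way.
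\end{proof}

We say that district $i$ \emph{has room} if $|D_i|+|R\setminus X_i|<d$. A voter is \emph{available} if it is free, is not marked, and lies in a block with at least $j$ free voters. A voter who is unavailable stays unavailable, and at most $2jN$ free voters are unavailable at any time. The opponent \emph{attacks} a pair by playing one of its voters, if the pair is still live afterwards.

Our strategies use three types of move.
\begin{description}
\item[Type a.] The opponent has just attacked $P(x,i)$. Assign its other voter to district $i$.
\item[Type b.] There was no attack, district $i$ has room, and $x\in R\setminus X_i$. Assign a voter of $P(x,i)$ to district $i$.
\item[Type c.] There was no attack, and district $i$ has room. Assign an available voter to district $i$.
\end{description}

\begin{lemma}\label{lem:moves}
Suppose that all the player's moves so far have been of these types. Then any next move of these types is possible and legal. The player makes at most $jN$ moves of types a and b in total.
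\end{lemma}
\begin{proof}
We prove along the way that at the end of each round both voters of every live pair are free. This is true at the start. After the opponent's move the position is legal, so it has a plan, and the only live pair with an assigned voter is the attacked pair, if there is one.

For type a, take a plan with $x\in U_i$. It remains a plan after the move, and the attacked pair is no longer live.

For types b and c, take any plan and replace $U_i$ by $X_i\cup R$. Since $i$ has room, this is a plan in which $i$ has cost less than $d$. For type b it shows that $P(x,i)$ is live, so that its voters are free. It remains a plan after the move, and $P(x,i)$ is then no longer live. For type c, add the block of the chosen voter to $U_i$. The move raises the cost of $i$ by at most one, and it leaves at least $j-1$ free voters in that block for the other districts.

In each case the new position has a plan, and all voters of live pairs are free. It is legal by Lemma~\ref{lem:complete}. Finally, each move of type a or b gives some district its first voter in some block.
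\end{proof}

\section{Strategy for the Minority Player}\label{sec:minority}

If $B$ is present along a backbone, he can recover Theorem~\ref{thm:la} at a small cost.

\begin{theorem}\label{thm:minority}
Suppose that some backbone $R$ contains no block that is weak for $B$. If $q\le j/2$ and $n\ge2q(m+1)+4jN$, then $B$ can win at least $q$ districts.
\end{theorem}

Here all the marked voters are bricks. Before the game $B$ chooses $q$ disjoint \emph{couples} of districts, and he will \emph{claim} one district from each couple. A district is \emph{finished} once it has $m+1$ bricks. If a district of an unclaimed couple becomes finished, it is claimed at once. $B$ follows Algorithm~\ref{alg:minority} until $q$ claimed districts are finished, and then makes any legal moves.

\begin{algorithm}[htb]
\SetAlgoNoLine
\eIf{$A$ has just attacked a pair}{make the type a move\;}{
 \uIf{$A$ has just put an apple in a district of an unclaimed couple}{claim the other district of the couple, and call it $i$\;}
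 \uElseIf{$A$ has just put an apple in an unfinished claimed district}{let $i$ be that district\;}
 \Else{let $i$ be an unfinished claimed district, claiming a new one if there is none\;}
 \lIf{$R\not\subseteq X_i$}{make a type b move in $i$}
 \lElse{make a type c move in $i$ with a brick}
}
\caption{Strategy for a minority with a backbone}
\label{alg:minority}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:minority}]
At the end of each round, the unclaimed couples contain no apples, and each unfinished claimed district has more bricks than apples. This is because an attack is a move with a brick, and any apple that threatens either condition is answered immediately.

So the chosen district $i$ has at most $m$ bricks, and no more apples than bricks. If $R\subseteq X_i$, it therefore has room. If $R\not\subseteq X_i$, then every apple in $i$, except one just played, was answered by a type b move in $i$. There have been fewer than $N$ such moves, so $i$ has at most $N$ apples. Then $|D_i|+|R\setminus X_i|\le m+2N<d$, and again $i$ has room.

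It remains to see that a brick is available when needed. Each move of type b or c adds a brick to an unfinished claimed district. So the algorithm calls for at most $q(m+1)+jN$ moves, and before each of them fewer than $2q(m+1)+2jN$ voters have been assigned. More than $2jN$ bricks are then free, and one of them is available. By Lemma~\ref{lem:moves}, $B$ can always follow the algorithm.

The game cannot end with a full district that is claimed and unfinished, since such a district would have more apples than bricks. Nor can it end with an unclaimed couple, since a full district without apples is finished. So $B$ finishes $q$ districts.
\end{proof}

\section{Strategy for the Majority Player}\label{sec:majority}

Suppose that some blocks with no bricks separate $G$. If $A$ puts voters of district $i$ on both sides, the district must eventually take an apple from the separating blocks. She does not have to spend a move on that apple, so she gains a vote. She can then answer every brick in the district with an apple.

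Two things work against her. Keeping the districts connected may force her to play in blocks where she is weak. Also, she has to leave space in each district for the connecting voters that she has not played. The following definition accounts for both.

A \emph{toll} for $A$ consists of a backbone $R$ and a set $W$ of blocks containing no bricks. Let
\begin{itemize}
\item $t$ be the least number of blocks of $W$ in a connected set of blocks containing $R\setminus W$,
\item $f=|R\cap W|$, and
\item $s$ be the number of blocks of $R$ that are weak for $A$.
\end{itemize}
The \emph{value} of the toll is
$$e=2t-f-2js.$$
Since $R$ is connected, $t\le f\le N$, and so $e\le t-2js$. A toll for $B$ is defined in the same way, with the parties exchanged.

\begin{theorem}\label{thm:toll}
Suppose $A$ has a toll $(R,W)$ of value $e$, and let $k=m+\lceil e/2\rceil$.
\begin{enumerate}
\item[(i)] If $e>0$ and $v-2n>2\,\pop(W)+12j^2N$, then $A$ can force every district to end with at least $k$ apples. In particular she wins all $j$ districts.
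\item[(ii)] For any $e$, if $q\le j$ and there are at least $2q(m+1)+\pop(W)+4jN$ apples, then $A$ can force $q$ districts to end with at least $k$ apples each.
\end{enumerate}
Part (ii) also holds with the parties exchanged.
\end{theorem}

The \emph{targets} are all the districts in part (i), and any $q$ districts in part (ii). Write $T=R\setminus W$ and $F=R\cap W$. District $i$ is \emph{anchored} if $T\subseteq X_i$.

For bookkeeping, we call a voter \emph{bad} if it is a brick or lives in $W\setminus R$, and \emph{good} otherwise. Let $b_i$ be the number of bad voters in $D_i$, and let
$$a_i=(\text{number of good voters in }D_i)-|X_i\cap F|.$$
Thus the first voter from each block of $F$ is not counted. Neither $a_i$ nor $b_i$ ever decreases.

District $i$ is \emph{secured} if it is anchored and $a_i+t\ge k$. It is \emph{out of reach} if no bad voter is available, and $b_i$ plus the number of free bad voters is at most $d-k$. It is \emph{safe} if it is secured or out of reach. Both properties are permanent.

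\begin{observation}\label{obs:safe}
A safe district ends the game with at least $k$ apples.
\end{observation}
\begin{proof}
A district that is out of reach ends with at least $k$ good voters. An anchored district ends by meeting at least $t$ blocks of $W$, since it must be contiguous. Each of these blocks gives it an apple that is not counted in $a_i$.
\end{proof}

$A$ follows Algorithm~\ref{alg:majority} until every target is safe, and then makes any legal moves. In part (i) she sometimes plays bricks on purpose. This keeps $B$ from using up her voters by packing them.

\begin{algorithm}[htb]
\SetAlgoNoLine
\eIf{$B$ has just attacked a pair}{make the type a move\;}{
 \lIf{$B$ has just played in a target that is still unsafe}{let $i$ be that target}
 \lElse{let $i$ be any unsafe target}
 \uIf{$i$ is not anchored}{make a type b move in $i$, using a block of $T\setminus X_i$\;}
 \uElseIf{we are in part (i), $a_i>b_i$, and a bad voter is available}{make a type c move in $i$ with a bad voter\;}
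 \Else{make a type c move in $i$ with an apple from outside $W$\;}
}
\caption{Strategy for a party with a toll}
\label{alg:majority}
\end{algorithm}

In the next two lemmas we assume that $A$ has been able to follow the algorithm so far.

\begin{lemma}\label{lem:room}
After every move, each unsafe target $i$ satisfies $b_i-a_i\le2js+1$ and has room.
\end{lemma}
\begin{proof}
The target has been unsafe throughout. So whenever $B$ played in $i$, either $A$ made a type a move or she replied in $i$. We follow the quantity $\max(b_i-a_i,0)$ from the end of one round to the end of the next.

If $A$ plays a good voter from outside $F$ in $i$, she makes up for anything $B$ did there. If she makes a type c move in $i$ with a bad voter, then $b_i-a_i\le0$ afterwards. If she makes a type a move in a block that is not weak, both voters played in the round are good. So the quantity can rise only in two kinds of round.
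\begin{itemize}
\item $A$ makes a type a move in a weak block. This happens at most $js$ times. The two voters of the pair go to different districts, so the rise is at most one.
\item $A$ makes a type b move in $i$, in a weak block. This happens at most $s$ times, and the rise is at most two.
\end{itemize}
Hence $b_i-a_i\le js+2s\le2js$ at the end of each round, and $B$'s next move adds at most one.

Suppose $i$ is not anchored. Apart from the current round, it has received voters only in rounds in which $A$ made a move of type a or b. So $|D_i|+|R\setminus X_i|\le2jN+1+N<d$.

Suppose $i$ is anchored. It is not secured, so $a_i\le k-1-t$. Then
$$
|D_i|+|R\setminus X_i|=a_i+b_i+f\le2(k-1-t)+2js+1+f=2k-1-e\le2m. \qedhere
$$
\end{proof}

\begin{lemma}\label{lem:supply}
Whenever the algorithm calls for an apple from outside $W$, one is available.
\end{lemma}
\begin{proof}
It is enough to show that more than $2jN$ apples outside $W$ are free.

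In part (ii), each type c move raises $a_i$ for a target with $a_i\le k-1-t\le m$. So the algorithm calls for at most $q(m+1)+jN$ moves. Before each of them fewer than $2q(m+1)+2jN$ voters have been assigned, and the claim follows.

For part (i), call a round \emph{early} if a bad voter is available at $A$'s turn, and \emph{late} otherwise. All early rounds come before all late rounds.

\emph{Early rounds.} We show that good and bad voters are used up at nearly the same rate. At $A$'s turn in an early round no district is out of reach, so the unsafe districts are the unsecured ones. Let $h_i=\max(a_i-b_i,1)$.

Consider an early round in which $A$ makes a type c move, and a district $i$ that is unsecured at the end of it. If $B$ played in $i$, then so did $A$. If $A$ played in $i$, she lowered $a_i-b_i$ by one if it was positive, and otherwise raised it to at most one. So $h_i$ did not rise. Each of the other rounds, of which there are at most $jN$, raises the $h_i$ by at most two in total.

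Now stop at the end of any early round, counting the start of the game as round zero. Let $h_i^*$ be the value of $h_i$ at the end of the latest round so far that left $i$ unsecured. We have shown that $\sum_ih_i^*\le j+2jN$. Define the \emph{excess} of a district to be its number of good voters minus its number of bad voters.

If $i$ is still unsecured, its excess is at most $h_i^*+N$. If $i$ is secured, then one round after $h_i^*$ was recorded we had $a_i\ge k-t\ge m+1-N$. So when $h_i^*$ was recorded we had $a_i\ge m-1-N$, and therefore $b_i\ge m-1-N-h_i^*$. The excess of $i$ is now at most $d-2b_i\le2h_i^*+2N+3$. Summing over the districts, the total excess is at most $5j+6jN\le11jN$.

In the whole state, good voters outnumber bad voters by $v-2n-2\,\pop(W\setminus R)$. The good voters outside $F$ are exactly the apples outside $W$. So at the end of any early round, the number of free apples outside $W$ is at least
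\begin{equation}\label{eq:supply}
v-2n-2\,\pop(W\setminus R)-11jN-\pop(F)\;>\;12j^2N-11jN .
\end{equation}

\emph{Late rounds.} We show that there are few of these. At $A$'s turn in a late round, at most $2jN$ bad voters are free. Suppose the algorithm calls for a type c move in $i$. Since $i$ is not out of reach, $b_i\ge d-k+1-2jN$. Lemma~\ref{lem:room}, together with $t-2js\ge e$ and $d+e\ge2k$, gives
$$a_i+t\ge d-k-2jN+(t-2js)\ge k-2jN.$$
The move raises $a_i$ by one, so after at most $2jN$ such moves $i$ is secured. The algorithm therefore runs for at most $2j^2N+jN$ late rounds.

It follows that at any of $A$'s turns, at most $4j^2N+2jN$ voters have been assigned since the last completed early round. By \eqref{eq:supply}, more than $8j^2N-13jN$ apples outside $W$ are free. This exceeds $2jN$, because $j\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toll}]
By Lemmas~\ref{lem:moves}, \ref{lem:room} and \ref{lem:supply}, and induction on the rounds, $A$ can always follow Algorithm~\ref{alg:majority}. An unsafe target has room, so the game cannot end while there is one. Observation~\ref{obs:safe} finishes the proof. The argument for part (ii) never uses the fact that $A$ is the majority.
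\end{proof}

\section{Fairness Relative to Proportional Representation}

We now compare the two strategies with the benchmark $p$. One part of the guarantee of Liang and Amenta survives in every geography.

\begin{corollary}\label{cor:close}
If every block has at least $20j^2$ voters, then $B$ can force $p-1$ districts to end with at least $m-jN$ bricks each.
\end{corollary}
\begin{proof}
Let $R$ be the set of all blocks and let $W$ be empty. This is a toll for $B$ of value at least $-2jN$. Apply Theorem~\ref{thm:toll}(ii) and Observation~\ref{obs:p}.
\end{proof}

Whether $B$ wins these close districts is a question about connectivity.

\begin{theorem}\label{thm:dichotomy}
Suppose that every block has at least $20j^2$ voters, at least $2j$ apples, and either no bricks or at least $2j$ bricks. Let $Z$ be the set of blocks with no bricks, and suppose that $v-2n>2\,\pop(Z)+12j^2N$. If the blocks outside $Z$ form a backbone, then $B$ can win at least $p-1$ districts. If they do not, then $A$ can win all $j$ districts.
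\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:minority} and Observation~\ref{obs:p}.

For the second we may assume $n>0$. Removing some subset of $Z$ disconnects $G$. Indeed, if the blocks outside $Z$ are not connected, we remove $Z$. If they fail to dominate a block $x$, we remove the neighbors of $x$. Let $W\subseteq Z$ be a minimal set whose removal disconnects $G$. Putting back any one block of $W$ reconnects the graph, so every block of $W$ has a neighbor outside $W$. Hence the blocks outside $W$, together with one block of $W$, form a backbone $R$. This toll has $t=f=1$ and $s=0$. Its value is one, and Theorem~\ref{thm:toll}(i) applies.
\end{proof}

\textbf{Random electorates:}
From here on every block has exactly $M$ voters, where $M$ may depend on $N$, and $MN/j$ is an odd integer. The voters choose their parties independently before the game starts. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$. If each voter of a block supports a party with probability at least $\varphi$, then a union bound shows that the block is weak for that party with probability at most
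\begin{equation}\label{eq:weak}
M^{2j}(1-\varphi)^{M-2j}.
\end{equation}
We will also use McDiarmid's inequality \cite{mcd}. If a function of at most $N$ independent variables changes by at most $b$ when one variable changes, then it differs from its mean by more than $r$ with probability at most $2\exp(-2r^2/(b^2N))$. We always take $b$ constant and $r=N^{2/3}$.

When $M$ is constant, both parties are weak in a constant fraction of the blocks. So Theorem~\ref{thm:dichotomy} does not apply, and we have to weigh what $A$ gains against what she loses.

\begin{theorem}\label{thm:random}
Fix $j\ge2$, $\Delta\ge2$ and $0<\alpha<1/2$. There are positive constants $M_0,c_1,c_2$ with the following property. Let $G$ be a connected graph of maximum degree at most $\Delta$, and let each voter be a brick with probability $\alpha$. Then, with high probability:
\begin{enumerate}
\item[(i)] if $M_0\le M\le c_1\ln N$, then $A$ can win all $j$ districts;
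\item[(ii)] if $M\ge c_2\ln N$, then $B$ can win at least $p-1$ districts.
\end{enumerate}
When $M\ge M_0$ is constant, $A$ can win each district by a margin of $\Omega(d)$ votes.
\end{theorem}
\begin{proof}
In (ii), the bound \eqref{eq:weak} is $o(1/N)$ for large $c_2$. So with high probability no block is weak for $B$, and we apply Theorem~\ref{thm:minority} and Observation~\ref{obs:p}.

For (i), let $Z$ be the set of blocks with no bricks, let $S$ be the set of blocks weak for $A$, and let $Y=Z\cup S$. A block is in $Z$ with probability $z=(1-\alpha)^M$. Given $Y$, each of its blocks is in $S$ independently with some probability $\lambda>0$. Since $\alpha<1-\alpha$, the bound \eqref{eq:weak} shows that $\lambda$ is exponentially small in $M$.

\emph{A dominating set.} Consider the blocks that lie in $Y$ together with all their neighbors. Let $I$ be a maximal independent set among them, and let $T_0$ consist of $I$ and all blocks outside $Y$. Then $T_0$ is dominating, and no neighbor of a block of $I$ is in $T_0$. Choose $c_1$ so that $z^{\Delta+1}\ge N^{-1/4}$. By McDiarmid's inequality, with high probability
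\begin{equation}\label{eq:I}
|I|\ge z^{\Delta+1}N/(2\Delta+2).
\end{equation}
We condition on a set $Y$ for which this holds.

For $Q\subseteq Y$, let $g(Q)$ be the least number of blocks of $Q\setminus T_0$ in a connected set containing $T_0$. Adding one block to $Q$ raises $g(Q)$ by zero or one. Give the blocks of $Y$ independent uniform labels in $[0,1]$, coupled so that $S$ consists of the blocks with labels above $1-\lambda$. Let $Q_u$ consist of the blocks with labels at most $u$, and let $\gamma(u)=\E\,g(Q_u)$.

For large $N$, a connected set containing $T_0$ contains a neighbor of every block of $I$. Each block of $I$ has all its neighbors in $Q_{1/2}$ with probability at least $2^{-\Delta}$, and one neighbor serves at most $\Delta$ blocks of $I$. So
\begin{equation}\label{eq:gamma}
\gamma(1/2)\ge|I|/(\Delta2^\Delta).
\end{equation}

\emph{A level at which the weak blocks hardly matter.} We claim that some $u\in[1/2,1-\lambda]$ satisfies
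$$\gamma(u+\lambda)\le\Bigl(1+\frac1{20j}\Bigr)\gamma(u).$$
Otherwise $\bigl(1+\frac1{20j}\bigr)^{\lfloor1/(2\lambda)\rfloor}\le N/\gamma(1/2)$. The left side is doubly exponential in $M$. By \eqref{eq:I} and \eqref{eq:gamma}, the right side is at most exponential in $M$. This is impossible when $M_0$ is large.

\emph{The toll.} Fix such a $u$, and let $g_0=g(Q_u)$ and $g_1=g(Q_u\cup S)$. Their means are $\gamma(u)$ and $\gamma(u+\lambda)$. Let $W=Q_u\setminus T_0$, which is a subset of $Z$. Let $R\supseteq T_0$ be a connected set attaining the minimum $g_1$. Since $T_0$ is dominating, $R$ is a backbone.

We have $t\ge g_0$, because $R\setminus W$ contains $T_0$. We also have $g_0\le f\le g_1$. Exactly $g_1-f$ blocks of $R\setminus T_0$ are weak, so $s\le g_1-g_0+|I\cap S|$. Therefore
$$e\ge g_0-(2j+1)(g_1-g_0)-2j\,|I\cap S|.$$
The mean of the right side is at least $\frac78\gamma(u)-2j\lambda|I|$. By \eqref{eq:gamma} this is at least $\frac34\gamma(u)$ when $M_0$ is large. Changing one label changes the right side by $O(j)$, while $\gamma(u)=\Omega(z^{\Delta+1}N)=\Omega(N^{3/4})$. So with high probability $e\ge\gamma(u)/2>0$.

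Finally, without the conditioning, we have with high probability $v-2n=(1-2\alpha+o(1))v$ and $\pop(W)\le\pop(Z)\le(z+o(1))v$. Also $12j^2N=12j^2v/M$. So Theorem~\ref{thm:toll}(i) applies when $M_0$ is large. The margin in each district is at least $e-1$, which is $\Omega(N)=\Omega(d)$ for constant $M$.
\end{proof}

\textbf{The grid:}
Now let $G$ be the $L\times L$ grid, with $N=L^2$ blocks filling the unit square, and with blocks adjacent when they share a side. Let $\rho:[0,1]^2\to(0,1)$ be a continuous function with mean less than $1/2$, minimum $\rho_-$ and maximum $\rho_+$. Each voter is a brick with probability equal to the value of $\rho$ at the center of the voter's block. Define
$$M^*=\frac{\ln N}{4\ln\frac1{1-\rho_-}}.$$

\begin{theorem}\label{thm:grid}
Fix $j\ge2$, the function $\rho$, and $0<\varepsilon<1$. There is a constant $M_0$ such that for $M\ge M_0$, with high probability:
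\begin{enumerate}
\item[(i)] if $\rho_-+\rho_+<1$ and $M\le(1-\varepsilon)M^*$, then $A$ can win all $j$ districts;
\item[(ii)] if $\rho_-+\rho_+>1$ or $M\ge(1+\varepsilon)M^*$, then $B$ can win at least $p-1$ districts.
\end{enumerate}
\end{theorem}

The factor $4$ in $M^*$ is the number of blocks needed to surround a block. The next lemma shows that a backbone can avoid smaller obstacles.

\begin{lemma}\label{lem:gridbackbone}
Suppose the blocks of the grid are weak independently, each with probability at most $\sigma$. Then there is a backbone containing every block that is not weak, whose number $s$ of weak blocks satisfies
$$\E\,s=O(L^2\sigma^4+L\sigma^3+\sigma^2)\qquad\text{and}\qquad \mathrm{Var}\,s=O(\E\,s).$$
\end{lemma}
\begin{proof}
Say that two blocks \emph{touch} if they share a side or a corner, and group the weak blocks into clusters by this relation. Call a cluster \emph{harmless} if its number of blocks, plus the number of sides of the square that it reaches, is at most three. The blocks that touch a harmless cluster from outside are not weak. Inspecting the few possible shapes, we see that these blocks form a connected set in $G$ which dominates the cluster. So any path can be rerouted around a harmless cluster, and deleting all harmless clusters from the grid leaves a backbone.

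A weak block that remains is in a cluster of at least four blocks, or in a cluster of three that reaches a side, or in a cluster of two at a corner. This gives the bound on $\E\,s$. Whether a block is counted in $s$ depends only on the blocks within a bounded distance of it, which gives the bound on the variance.
\end{proof}

\begin{lemma}\label{lem:pockets}
Suppose a party's support is given by a continuous function $\varphi:[0,1]^2\to(0,1)$ whose minimum and maximum satisfy $\varphi_-+\varphi_+>1$. For any $\varepsilon,\delta\in(0,1)$ there is an $M_0$ such that, if
$$M_0\le M\le(1-\varepsilon)\frac{\ln N}{4\ln(1/\varphi_+)},$$
then with high probability the party has a toll of positive value with $\pop(W)\le\delta v$.
\end{lemma}
\begin{proof}
Choose $\beta$ with $1-\varphi_-<\beta<\varphi_+$, and let $y=\beta^M$. We take $\beta$ close enough to $\varphi_+$ that $Ny^4\ge N^{\varepsilon/2}$ throughout the given range of $M$. By \eqref{eq:weak}, each block is weak for the party with probability at most $\sigma=\theta y$, where $\theta\to0$ as $M\to\infty$.

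By continuity there is a constant $\kappa\in(0,1)$ such that, for large $N$, the region where $\varphi\ge\beta$ contains at least $\kappa N$ disjoint $5\times5$ boxes of blocks. The four neighbors of the center of a box are its \emph{arms}. Call a box a \emph{pocket} if none of its blocks is weak and its arms are unanimous for the party. The boxes are pockets independently, each with probability at least $y^4(1-\sigma)^{21}\ge y^4/2$. So with high probability we can select $t_0=\lceil\kappa Ny^4/4\rceil$ pockets.

Let $W$ be the set of their arms. Then $\pop(W)=4Mt_0\le\delta v$ when $M_0$ and $N$ are large. The backbone of Lemma~\ref{lem:gridbackbone} contains all the pockets. Form $R$ from it by deleting three arms from each selected pocket. The blocks of a box other than its center and arms form a connected set surrounding them, and the center dominates the arms. So $R$ is still a backbone.

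A connected set containing $R\setminus W$ must use an arm of each selected pocket in order to reach its center. Hence $t=f=t_0$, and $e=t_0-2js$.

Since $L^2y^4\ge1$, both $Ly^3$ and $y^2$ are at most $L^2y^4$. Lemma~\ref{lem:gridbackbone} then gives $\E\,s=O(\theta^2Ny^4)$, which is at most $t_0/(8j)$ when $M_0$ is large. By Chebyshev's inequality, $s\le t_0/(4j)$ with probability $1-O(1/t_0)$. In that case $e\ge t_0/2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
With high probability $n/v$ is within $o(1)$ of the mean of $\rho$, so $v-2n$ is at least a fixed positive fraction of $v$.

For (i), apply Lemma~\ref{lem:pockets} to $A$, with $\varphi=1-\rho$ and a small $\delta$. Since $12j^2N=12j^2v/M$, Theorem~\ref{thm:toll}(i) applies when $M_0$ is large.

For (ii), suppose first that $M\ge(1+\varepsilon)M^*$. By \eqref{eq:weak}, each block is weak for $B$ with probability $o(L^{-1/2})$. Lemma~\ref{lem:gridbackbone} gives $\E\,s\to0$, so with high probability $B$ has a backbone with no weak blocks. Theorem~\ref{thm:minority} and Observation~\ref{obs:p} give him $p-1$ districts.

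Now suppose that $\rho_-+\rho_+>1$. Then $\ln(1/\rho_+)<\ln\frac1{1-\rho_-}$, so there is a constant $\varepsilon'>0$ with
$$(1+\varepsilon')M^*\le(1-\varepsilon')\frac{\ln N}{4\ln(1/\rho_+)}.$$
If $M\ge(1+\varepsilon')M^*$, the previous paragraph applies. Otherwise, apply Lemma~\ref{lem:pockets} to $B$, with $\varphi=\rho$ and $\delta=1/(5j)$. This gives him a toll of positive value with $\pop(W)\le d/5$. By Theorem~\ref{thm:toll}(ii), with the parties exchanged, and Observation~\ref{obs:p}, he can win $p-1$ districts.
\end{proof}

\section{Discussion}

Redistricting Ghost can be played under any legal constraint, but its fairness does not carry over automatically. In Massachusetts the minority lost because no map of whole precincts could help it. In our shutouts favorable maps exist, by Observation~\ref{obs:maps}, as soon as the minority is a little larger than half a district. The loss is caused by the protocol. The choice of first player, which is a concern for several other protocols, makes no difference to any of our theorems.

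There is also some reassurance. A minority with $2j$ voters in every block of a connected dominating set keeps the $p-1$ guarantee, provided that blocks have at least $20j^2$ voters. Our results on random electorates are asymptotic. They rely on unanimous blocks, which are exponentially rare in $M$, so the state must be very large and the margins we prove are small. By Corollary~\ref{cor:close}, with blocks of equal size $M$ the minority can always reach a share of $\frac12-O(j^2/M)$ in $p-1$ districts. So what the protocol reliably gives a minority in this model is competitive districts. Whether it wins them, when preferences are fixed, can depend on two blocks in a corner.

We have not settled the borderline cases of Theorem~\ref{thm:grid}. The main open case is that of indivisible precincts on a planar graph. There the districts cannot share a backbone, and a different way of certifying legal moves is needed. Moves that commit several voters at once seem to be much more common in that game, and it would be interesting to know whether the minority has any guarantee there.

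\begin{thebibliography}{99}

\bibitem{bpt} G. Benad\`e, A. D. Procaccia and J. Tucker-Foltz. You can have your cake and redistrict it too. arXiv:2305.12079, 2023.

\bibitem{recom} D. DeFord, M. Duchin and J. Solomon. Recombination: a family of Markov chains for redistricting. arXiv:1911.05725, 2019.

\bibitem{dgpr} E. Duch\^ene, V. Gledel, A. Parreau and G. Renault. Maker-Breaker domination game. arXiv:1807.09479, 2018.

\bibitem{mass} M. Duchin, T. Gladkova, E. Henninger-Voss, B. Klingensmith, H. Newman and H. Wheelen. Locating the representational baseline: Republicans in Massachusetts. arXiv:1810.09051, 2018.

\bibitem{la} J.-W. Liang and N. Amenta. The fairness of Redistricting Ghost. arXiv:2401.07440, 2024.

\bibitem{bisection} I. G. Ludden, R. Swamy, D. M. King and S. H. Jacobson. A bisection protocol for political redistricting. \emph{INFORMS Journal on Optimization}, 2022.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

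\bibitem{mv} D. G. Mixon and S. Villar. Utility Ghost: gamified redistricting with partisan symmetry. arXiv:1812.07377, 2018.

\bibitem{ppy} W. Pegden, A. D. Procaccia and D. Yu. A partisan districting protocol with provably nonpartisan outcomes. arXiv:1710.08781, 2017.

\bibitem{tf} J. Tucker-Foltz. A cut-and-choose mechanism to prevent gerrymandering. arXiv:1802.08351, 2018.

\end{thebibliography}

\end{document}
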